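# ELECTRE TRI-nB, pseudo-disjunctive: short proofs for the idealized models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyssou, Marchant and Pirlot have studied idealized models of the pseudo-disjunctive version of ELECTRE TRI-nB, for finitely many alternatives and two categories. Their main theorem concerns the unanimous model without thresholds or vetoes: a linear partition can be represented in it iff its minimal satisfactory alternatives form a maximal antichain. We reduce this theorem to one set identity, without using any earlier representation theorem. We also give a three-step proof that the general idealized pseudo-disjunctive model is strictly less expressive than the pseudo-conjunctive one. This needs a new example, because the one in their 2024 preprint turns out to be representable. That example shows instead that vetoes add expressive power.

## 1 Introduction

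ELECTRE TRI-nB (Fernández et al., 2017) assigns an alternative to a category by comparing it with several limiting profiles. The comparisons can be exploited by a pseudo-conjunctive rule or by a pseudo-disjunctive one. Bouyssou, Marchant and Pirlot (2023), BMP23 for short, characterized the first rule by the linearity condition of Goldstein (1991). The second rule is less tractable, even with one profile (Bouyssou and Marchant, 2015).

Bouyssou, Marchant and Pirlot (2024), BMP24 for short, approach the second rule through nested idealizations $F^{\underline u}\subseteq F^u\subseteq F^c\subseteq F$, which they compare with the pseudo-conjunctive Model $E$. Their main theorem characterizes $F^{\underline u}$ by means of maximal antichains. They prove necessity by contradiction, and sufficiency by converting a pseudo-conjunctive representation supplied by BMP23. Their other principal finding is $F\subsetneq E$, for which they enumerate thresholds, vetoes and coalitions. We know of no other proofs. Our comments refer to the October 2024 preprint; we have not checked the proofs in the 2025 journal version.

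This note simplifies both arguments. For the main theorem, we show that each side of the equivalence expresses the same set identity (Section 4). The original proof is already short, and we keep its choice of profiles, but the passage through Model $E$ and the argument by contradiction disappear. For $F\subsetneq E$ the saving is larger: no enumeration of parameters remains, and an error is repaired (Section 5). No proof below relies on a result of BMP23 or BMP24.

## 2 Framework and notation

The setting is that of BMP24. Let $X=X_1\times\dots\times X_n$ be finite, with $n\ge2$ and $N=\{1,\dots,n\}$. Let $\langle\mathcal A,\mathcal U\rangle$ be a partition of $X$ into nonempty sets of satisfactory and unsatisfactory alternatives. Define

$$x_i\succsim_i y_i\iff\big[(y_i,a_{-i})\in\mathcal A\Rightarrow(x_i,a_{-i})\in\mathcal A,\ \text{for all }a_{-i}\big].$$

The partition is *linear* if, for every $i$, whenever $(x_i,a_{-i})$ and $(y_i,b_{-i})$ are in $\mathcal A$, so is $(y_i,a_{-i})$ or $(x_i,b_{-i})$. This says exactly that each preorder $\succsim_i$ is complete.

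We keep the two standing conventions of BMP24. Every attribute is influential, that is, membership in $\mathcal A$ depends on it. Equivalent levels are identified, so that every $\succsim_i$ is antisymmetric.

The product $\succsim$ of the relations $\succsim_i$ is then a partial order, with asymmetric part $\succ$. Let $\mathcal A_*$ be the antichain of minimal elements of $\mathcal A$. Improving a coordinate never leads out of $\mathcal A$, and $X$ is finite, so

$$\mathcal A=\{x\in X: x\succsim a\text{ for some }a\in\mathcal A_*\}.\tag{1}$$

An antichain is *maximal* if no larger antichain contains it, that is, if every alternative is comparable with one of its members.

## 3 The models: a digest

**Definition 1 (BMP23, BMP24).** The models have the following parameters.

- For each $i$, there is a semiorder $S_i$ on $X_i$, with asymmetric part $P_i$, and a strict semiorder $V_i\subseteq P_i$. Both are compatible with a common weak order $W_i$: for $R\in\{S_i,V_i\}$, if $x_i'\,W_i\,x_i\,R\,y_i\,W_i\,y_i'$, then $x_i'\,R\,y_i'$.
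- There is a family $\mathcal F\subseteq2^N$ closed under taking supersets. With $S(x,y)=\{i:x_i\,S_i\,y_i\}$ and $V(x,y)=\{i:x_i\,V_i\,y_i\}$, put
$$x\,S\,y\iff S(x,y)\in\mathcal F\text{ and }V(y,x)=\varnothing.$$
Let $P$ be the asymmetric part of $S$. We say that $x$ *outranks* $y$ if $x\,S\,y$, and that $x$ *beats* $y$ if $x\,P\,y$.
- There is a set $\mathcal P\subseteq X$ of *profiles*, none of which beats another.

These parameters represent the partition in Model $E$ if

$$x\in\mathcal A\iff x\text{ outranks some profile and no profile beats }x,$$

and in Model $F$ if

$$x\in\mathcal U\iff\text{some profile beats }x\text{ and }x\text{ beats no profile}.\tag{2}$$

Model $F^c$ is Model $F$ with all $V_i$ empty. Model $F^u$ also requires $\mathcal F=\{N\}$. Model $F^{\underline u}$ further requires $S_i={\succsim_i}$ for all $i$.

## 4 The characterization of Model $F^{\underline u}$

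For $Y\subseteq X$, let

$$L(Y)=\{x\in X:y\succ x\text{ for some }y\in Y\}.$$

When the partition is linear, each $\succsim_i$ is a linear order, so $S_i=W_i={\succsim_i}$ is an admissible choice. In Model $F^{\underline u}$ we have $P={\succ}$, and only the antichain $\mathcal P$ remains to be chosen. As noted in BMP24, $p\succ x\succ q$ cannot hold for two profiles $p,q$. Rule (2) therefore reads $\mathcal U=L(\mathcal P)$.

**Theorem 1 (BMP24, Section 5.2).** *A linear twofold partition $\langle\mathcal A,\mathcal U\rangle$ of the finite set $X$ can be represented in Model $F^{\underline u}$ iff $\mathcal A_*$ is a maximal antichain of $(X,\succsim)$.*

**Proof.** Minimality gives $L(\mathcal A_*)\subseteq\mathcal U$. We show that each side of the theorem amounts to

$$L(\mathcal A_*)=\mathcal U.\tag{3}$$

If $\mathcal U=L(\mathcal P)$ for an antichain $\mathcal P$, then each profile lies outside $\mathcal U$ while everything strictly below it lies in $\mathcal U$. Thus $\mathcal P\subseteq\mathcal A_*$, and

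$$\mathcal U=L(\mathcal P)\subseteq L(\mathcal A_*)\subseteq\mathcal U.$$

So a representation exists iff $\mathcal P=\mathcal A_*$ gives one, which is (3).

By (1), the alternatives comparable with a member of $\mathcal A_*$ form the set $\mathcal A\cup L(\mathcal A_*)$. So $\mathcal A_*$ is maximal iff this set is $X$, which is again (3). ∎

The argument applies to any upward closed subset of a finite poset. It also identifies all admissible sets of profiles: they are the subsets $\mathcal P$ of $\mathcal A_*$ with $L(\mathcal P)=\mathcal U$. We claim no novelty for the order-theoretic ingredients. The correspondence (1) is classical, and maximal antichains have been studied in connection with order ideals by Behrendt (1991).

## 5 Separating the models

### 5.1 Preliminaries

Definition 1 immediately gives

$$\big[x\,S\,y,\quad S(x',y')\supseteq S(x,y),\quad V(y',x')\subseteq V(y,x)\big]\ \Rightarrow\ x'\,S\,y'.\tag{4}$$

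The first item of the next lemma is essentially in BMP23 and BMP24. We prove it for completeness.

**Lemma 1.** *Consider a representation of $\langle\mathcal A,\mathcal U\rangle$ in Model $F$.*

1. *We have $W_i={\succsim_i}$, so the partition is linear and $X$ has a greatest element $t$. The relation $S$ is reflexive. Both $S$ and $P$ are preserved by improving the first argument or worsening the second.*
2. *Every profile is in $\mathcal A$, and so is every alternative that outranks $t$.*
3. *If $a\in\mathcal A$ is outranked by all profiles, then $a$ outranks all profiles.*

**Proof.** 1. By compatibility and (4), $S$ is monotone in the stated sense with respect to the orders $W_i$. Hence so is its asymmetric part $P$. By (2), worsening a coordinate for $W_i$ never leads out of $\mathcal U$, so $W_i\subseteq{\succsim_i}$. Equality follows because $W_i$ is complete and $\succsim_i$ is antisymmetric. Finally, $\mathcal U\neq\varnothing$ forces $\mathcal F\ne\varnothing$, so $N\in\mathcal F$ and $S$ is reflexive.

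2. An alternative that outranks $t$ outranks everything. So, like a profile, it is beaten by no profile.

3. The alternative $a$ beats no profile. By (2), no profile beats $a$. Since each profile outranks $a$, each is outranked by $a$. ∎

In the examples below, $X_i=\{0,\dots,t_i\}$, and $\mathcal A$ is the upward closure of an antichain in which every nonzero level of every attribute occurs. Lowering a coordinate of a member of this antichain leads out of $\mathcal A$. Hence $\succsim_i$ is the usual order, the partition is linear, the conventions of Section 2 hold, and the antichain is $\mathcal A_*$.

### 5.2 Models $F$ and $E$

**Proposition 1.** $F\subsetneq E$.

**Proof.** A partition representable in Model $F$ is linear by Lemma 1. By (1), it is then represented in Model $E$ by $S={\succsim}$ and $\mathcal P=\mathcal A_*$, the choice made in BMP23.

For strictness, take $X=\{0,1,2\}\times\{0,1\}^4$, so that $t=21111$, and

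$$\mathcal A_*=\{01111,\ 10111,\ 11011,\ 21101\}.$$

Thus $x\in\mathcal A$ iff $x_5=1$, $x$ has at most one zero coordinate, and $x\ne11101$. Suppose that this partition has a representation in Model $F$. By Lemma 1.2, each profile has at most one zero, and it is not on attribute 5.

Call attribute $i$ *dispensable* if $x\,S\,y$ whenever $x_j\ge y_j$ for all $j\ne i$. This implies $V_i=\varnothing$. By compatibility and (4), attribute $i$ is dispensable as soon as some $z$ with $z_i=0$ outranks some $w$ with $w_i=t_i$.

*Step 1: attributes 2, 3 and 4 are dispensable.* Some profile $p$ beats $21110\in\mathcal U$. Since $p_5=1$, (4) gives $p\,S\,t$. So $p$ outranks everything and, as it beats no profile, every profile outranks $p$.

Let $i\in\{2,3,4\}$ and $a=(0_i,t_{-i})\in\mathcal A$. Either $a$ outranks $p$, or $p$ beats $a$, and then $a$ beats a profile by (2). In both cases there is a profile $r$ with

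$$a\;S\;r\;S\;p\;S\;t.$$

At some link of this chain, coordinate $i$ passes from 0 to 1. Hence $i$ is dispensable.

*Step 2: attribute 1 is dispensable.* Some profile $q$ beats $11101\in\mathcal U$. By Step 1, $11101\,S\,11111$. If $1\,S_1\,q_1$ held, (4) would give $11101\,S\,q$. Hence

$$q_1=2\quad\text{and}\quad 2\,P_1\,1.\tag{5}$$

A profile falls short of $01111$ on at most one attribute, which is 2, 3 or 4. So all profiles outrank $01111$, and Lemma 1.3 gives $01111\,S\,q$. Since $q_1=2$, attribute 1 is dispensable.

*Step 3: contradiction.* We have $q_2=1$ or $q_3=1$. The partition is symmetric in these two attributes, so assume $q_2=1$. A profile falls short of $10111$ on at most one attribute, which is dispensable. So all profiles outrank $10111$, and Lemma 1.3 gives $10111\,S\,q$.

Compare the pairs $(10111,q)$ and $(00111,t)$. By (5), $1\notin S(10111,q)$. The two pairs agree on attribute 2, and $3,4,5\in S(00111,t)$. Hence $S(00111,t)\supseteq S(10111,q)$. Moreover $V(t,00111)=\varnothing$, because $V_1=V_2=\varnothing$. By (4), $00111\,S\,t$. This contradicts Lemma 1.2, since $00111\in\mathcal U$. ∎

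### 5.3 The special cases of Model $F$

The first two strict inclusions below are due to BMP24. In Part 1 we use a smaller version of their example, and in Part 2 we follow their example. The strictness of the third inclusion is not established in BMP24. We obtain it from the partition that they proposed for separating $F$ from $E$.

**Proposition 2.** $F^{\underline u}\subsetneq F^u\subsetneq F^c\subsetneq F$.

**Proof.** The inclusions hold by definition.

*Part 1: $F^{\underline u}\subsetneq F^u$.* On $\{0,1,2\}^3$, consider Model $F^u$ with $\mathcal P=\{220,002\}$, with $S_2=S_3={\ge}$, and with $x_1\,S_1\,y_1$ iff $x_1\ge y_1-1$. The profile $220$ beats $x$ iff $x\le020$ or $x\le210$. The profile $002$ beats $x$ iff $x\le101$. None of these alternatives outranks a profile, so they form $\mathcal U$, and

$$\mathcal A_*=\{120,\ 201,\ 011,\ 002\}.$$

The alternative $210$ is incomparable with all four, so Theorem 1 excludes Model $F^{\underline u}$.

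*Part 2: $F^u\subsetneq F^c$.* On $\{0,1\}^3$, take $\mathcal A_*=\{101,011\}$. A representation in Model $F^c$ is given by $S_i={\ge}$, $\mathcal P=\{111\}$ and $\mathcal F=\{\{1,3\},\{2,3\},N\}$. In Model $F^u$, the two levels of an influential binary attribute cannot be indifferent, so a representation would be one in Model $F^{\underline u}$. Theorem 1 excludes this, since $110$ is incomparable with $101$ and $011$.

*Part 3: $F^c\subsetneq F$.* On $\{0,1,2\}^3\times\{0,1\}$, take $\mathcal A_*=\{1111,2220\}$. Put $S_i=W_i={\ge}$ for all $i$, and

$$V_1=V_2=V_3=\{(2,0)\},\qquad V_4=\varnothing,\qquad \mathcal P=\{2221\},$$

$$\mathcal F=\{I\subseteq N:4\in I\text{ or }\{1,2,3\}\subseteq I\}.$$

The only profile outranks everything, so (2) makes $x$ satisfactory iff $x\,S\,2221$. This holds iff $x_1,x_2,x_3\ge1$ and either $x_4=1$ or $x_1=x_2=x_3=2$. These are exactly the members of $\mathcal A$, so we have a representation in Model $F$.

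Suppose now that there is a representation without vetoes. For $i\le3$, the alternative $(0_i,t_{-i})\in\mathcal U$ does not outrank $t$, so $N\setminus\{i\}\notin\mathcal F$. Every member of $\mathcal F$ thus contains $\{1,2,3\}$. As attribute 4 is influential, we get $\mathcal F=\{N\}$ and $1\,P_4\,0$.

Let $p$ be a profile beating $2201$. Then $p_1\,S_1\,2$ and $p_4=1$. Since $p\in\mathcal A$, we have $p\succsim1111$, so $p$ outranks $1111$. If $1111$ beat a profile, so would $p$. Hence, by (2), $p$ does not beat $1111$, and therefore $1111\,S\,p$. We now have $1\,S_1\,p_1\,S_1\,2$ with $p_1\in\{1,2\}$, so $1\,S_1\,2$.

By symmetry, $1\,S_i\,2$ for all $i\le3$. Every profile then outranks $2220$, and Lemma 1.3 gives $2220\,S\,p$. This contradicts $1\,P_4\,0$. ∎

Section 4 of BMP24 asserts that the partition of Part 3 has no representation in Model $F$. The representation above shows otherwise. When $\{1,2,4\}\in\mathcal F$ and a veto is present, the enumeration there omits $2221$ from the candidate profiles. By Proposition 1, the statement $F\subsetneq E$ is nevertheless correct.

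## 6 Conclusion

For twofold partitions of a finite product, under the conventions of Section 2, we have seen that

1. the characterization of Model $F^{\underline u}$ comes down to the identity $L(\mathcal A_*)=\mathcal U$;
2. the separation of $F$ from $E$ needs no enumeration of thresholds, vetoes or coalitions;
3. every inclusion in $F^{\underline u}\subsetneq F^u\subsetneq F^c\subsetneq F\subsetneq E$ is strict.

These results concern the idealized models. They do not settle the question, raised in BMP24, of whether the exact pseudo-disjunctive ELECTRE TRI-nB method is equivalent to $F$ or to $E$.
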